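# Second-order conditions for strong solutions to state-constrained optimal control problems with discontinuous controls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal control problems with pure state constraints, mixed control-state inequality constraints and end-point constraints. The reference control may have finitely many nondegenerate discontinuities, located in disjoint time windows. They may be jumps between two minimizers of the Hamiltonian, simple bang-bang switches, or the two ends of a first-order boundary arc maintained by a control component that enters affinely. Under regularity assumptions on the data and on the mixed constraints, we prove that second-order conditions in Pontryagin form imply a quadratic growth property for bounded strong solutions. No Legendre-Clebsch condition is needed if the mixed constraints have full rank. The conditions are also necessary under further assumptions: smoothness, a finite regular contact structure, linear independence, strict complementarity for the state constraints, and normality. This extends the theorems of Bonnans, Dupuis and Pfeiffer, whose hypotheses exclude all three kinds of discontinuity.

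**Keywords** Optimal control; second-order conditions; quadratic growth; bounded strong solutions; state constraints; broken extremals; bang-bang controls; decomposition principle.

## 1 Introduction

Let $(\bar u,\bar y)$ be a feasible trajectory of an optimal control problem with cost $\phi$ and with end-point, pure state and mixed constraints. We look for second-order conditions under which, for each $R>\|\bar u\|_\infty$, the estimate

$$\phi(y_0,y_T)-\phi(\bar y_0,\bar y_T)\ge\alpha\,\gamma(u,y)\tag{1.1}$$

holds for some $\alpha>0$ and all feasible trajectories with $\|u\|_\infty\le R$ and $y$ uniformly close to $\bar y$. The control $\bar u$ is allowed to jump. The functional $\gamma$, defined in (2.2), equals $\|u-\bar u\|_2^2+|y_0-\bar y_0|^2$ in the absence of jumps. In all cases it dominates a multiple of $\|y-\bar y\|_\infty^2$.

Bonnans, Dupuis and Pfeiffer [6] proved (1.1) with the $L^2$ norm, as well as a converse, building on [5, 7, 8]. They assume that the Hessian of the Lagrangian is a Legendre form and that the Hamiltonian grows like $|u-\bar u_t|^2$, uniformly in time. The first assumption rules out bang-bang problems. The second fails at each of the jumps considered here, because the two one-sided limits of $\bar u$ give the same value to the Hamiltonian (Lemma 3.1).

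Without pure state constraints, discontinuous controls are well understood. Osmolovskii obtained necessary and sufficient quadratic conditions for broken extremals under full-rank mixed constraints [14, 15, 16], and dispensed with the strengthened Legendre condition for control constraints in [17]. Bang-bang controls are treated in [2, 19], and piecewise regular extremals in the recent work of Agrachev and Motta [1]. With pure state constraints, the sufficient conditions we know of that allow for such jumps concern control-affine dynamics. Maurer and Vossen [13] use a finite-dimensional problem in the switching and junction times. Schättler [20] constructs fields of extremals, Chittaro and Poggiolini [9] prove strong local optimality for a class of single-input problems, and Aronna, Bonnans and Goh [3] use the Goh transformation.

Our main result, Theorem 5.1, covers nonlinear dynamics, vector controls, several state constraints of any order, mixed constraints and nonunique multipliers. The jumps must satisfy a structural condition (Assumption 3), which allows them at entry and exit points of boundary arcs. The theorem contains [6, Theorem 5.3] (Remark 5.2). Even without jumps it is stronger: the metric regularity assumed in [6] is weakened to a continuity property, and the Legendre assumption disappears under the full-rank condition, provided that oscillating critical directions are tested. Theorem 6.3 gives the converse under additional assumptions. To our knowledge, no characterization of this kind was available for broken extremals with pure state constraints. It cannot be obtained by adding the dualized state constraint to the cost, since the trajectory need not minimize the resulting functional (Example 6.5).

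We do not treat simultaneous bang-bang switches, singular arcs off the boundary, control-affine boundary arcs of higher order or reaching $0$ or $T$, or mixed equality constraints.

The proof uses several known tools. The growth function at a jump is Osmolovskii's [14, 15]. Changes of time go back to Dubovitskii and Milyutin (see [10]) and were used for necessary conditions at jumps in [18]. The separation of small and large control perturbations comes from [6, 8], and we also use the Goh transformation [11] and Young measures. The new step is to read a change of time off the limit of a sequence violating (1.1). In the new time the limiting state variation is continuous, and Pontryagin's inequality controls the large perturbations near the jumps, even if the costate jumps there too.

Section 2 describes the setting and Section 3 the change of time. Section 4 establishes a decomposition principle, Section 5 the sufficient conditions, and Section 6 the converse. Results of [6] are numbered as in the May 2013 report.

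*Notations.* Time is written as a subscript and dual vectors are rows. The symbol $D$ denotes differentiation in all variables except $t$. Functions whose arguments are omitted, or reduced to $t$, are evaluated along $(\bar u,\bar y)$. We abbreviate $\phi(y_0,y_T)$ to $\phi(y)$ and $D\phi(\bar y_0,\bar y_T)(z_0,z_T)$ to $D\phi\,z$, and similarly for other end-point terms. The indicator function of $E$ is $1_E$, and $\mathbf 1$ is a vector of ones. Vector inequalities hold componentwise.

## 2 Setting

### 2.1 The optimal control problem

Problem $(P)$ is to minimize $\phi(y_0,y_T)$ over $(u,y)\in L^\infty(0,T;\mathbb R^m)\times W^{1,\infty}(0,T;\mathbb R^n)$ subject to

$$\dot y_t=f(t,u_t,y_t),\qquad c(t,u_t,y_t)\le0,\qquad g(t,y_t)\le0\qquad\text{for a.a. }t,$$

$$\Phi^E(y_0,y_T)=0,\qquad\Phi^I(y_0,y_T)\le0.$$

All constraints are vector-valued. A feasible trajectory $(\bar u,\bar y)$ is fixed throughout.

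As in [6], a mapping is *uniformly quasi-$C^k$* if it is measurable in $t$ and $C^k$ in $(u,y)$, and if its derivatives of order at most $k$ are bounded and continuous on compact sets, uniformly for a.a. $t$.

**Assumption 1.** The mappings $f,c,g$ are uniformly quasi-$C^2$ and $\phi,\Phi^E,\Phi^I$ are $C^2$. Moreover, $g$ is differentiable and $D_tg$ is uniformly quasi-$C^1$.

By Ascoli's theorem, $Dg$ and $D^2g$ are then continuous in $(t,y)$.

**Assumption 2** (inward condition). There is $\bar v\in L^\infty$ such that all components of $c(t)+D_uc(t)\bar v_t$ are bounded above by a negative constant.

The *full-rank condition* holds if, for some $\delta>0$ and with $A(t)=\{l:c_l(t)\ge-\delta\}$, the matrix $D_uc_{A(t)}(t)$ has a right inverse $Q_t$ that is measurable and essentially bounded. It implies Assumption 2.

### 2.2 Structure of the reference control

Set $g_i^{(1)}=D_tg_i+Dg_if$. We say that $g_i$ is of *higher order* if $g_i^{(1)}$ does not depend on $u$, and of *first order* otherwise. Its contact set is $Z_i=\{t:g_i(t,\bar y_t)=0\}$.

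We fix a finite, possibly empty, family $\mathcal I$ of compact intervals, which may be single points. Each $I\in\mathcal I$ lies in the interior of a compact interval $J\subset(0,T)$, its *window*, and the windows are pairwise disjoint. Let $\Theta=\{\theta_1,\dots,\theta_N\}$ be the set of end points of the intervals $I$.

A window $J$ is *affine* if the control splits as $u=(u',w)$, with $w$ scalar, so that for $t\in J$:

- $f(t,u,y)=f_0(t,u',y)+w\,b(t,y)$;
- the mixed constraints consist of bounds $w_-\le w\le w_+$ and of constraints independent of $w$;
- $\bar u'$ is continuous, and $\bar w$ equals one of its bounds on each component of $J\setminus I$.

The component $w$ may differ from one window to another.

**Assumption 3.**

(i) On each window $J$, the mappings $f,c,g$ are $C^2$ in all variables and $\bar u$ is Lipschitz on each component of $J\setminus\Theta$. At $\theta\in\Theta$, with $u^\pm=\bar u_{\theta\pm}$, $P^\pm=(\theta,u^\pm,\bar y_\theta)$ and $f^\pm=f(P^\pm)$, we have $[f]:=f^+-f^-\ne0$.

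(ii) For each $\theta\in\Theta$ and each sign, the following vectors are linearly independent: the $D_uc_l(P^\pm)$ with $c_l(P^\pm)=0$, together with the $D_ug_i^{(1)}(P^\pm)$ for the first-order constraints such that $\theta\in Z_i$ and $Dg_i(\theta)[f]=0$.

(iii) Each $I\in\mathcal I$ is assigned one of three types.

- **(a)** *Jump:* $I$ is a point.
- **(b)** *Bang-bang switch:* $I$ is a point and its window is affine.
- **(c)** *Affine boundary arc:* $I$ has positive length, its window is affine, and $w_-<\bar w<w_+$ in the interior of $I$. For some $i=i(I)$ we have $I\subset Z_i$ and $Dg_i\,b\ne0$ on $I$. No other first-order constraint has a contact point in $I$.

In types (a) and (b), state constraints may be active at $\theta$ and on either side of it. Outside the windows, $\bar u$ is only measurable.

Let $U(t)$ be the closure of $\{u:c(t,u,\bar y_t)<0\}$. Assumption 2 gives $\bar u_t\in U(t)$ for a.a. $t$.

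**Assumption 4.** For all $R,\varepsilon>0$ there is $\delta>0$ such that:

(i) every feasible trajectory with $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\delta$ satisfies $\operatorname{dist}(u_t,U(t))\le\varepsilon$ for a.a. $t$;

(ii) $\operatorname{dist}(u,U(t))\le\varepsilon$ whenever $t,t'$ lie in one window, $|t-t'|\le\delta$, $u\in U(t')$ and $|u|\le R$.

This holds, for instance, if $c$ depends only on $u$ and $\{c\le0\}$ is the closure of $\{c<0\}$. In [6], property (i) is required with a linear rate.

### 2.3 Bounded strong optimality and quadratic growth

In a window of type (a), let $u_t^*=u^+$ for $t<\theta$ and $u_t^*=u^-$ for $t>\theta$. Define

$$\Gamma(t,u)=\begin{cases}|u-\bar u_t|^2&\text{outside the windows},\\ \min\{|u-\bar u_t|^2,\ |u-u_t^*|^2+|t-\theta|\}&\text{in a window of type (a)},\\ |u'-\bar u_t'|^2+\operatorname{dist}(t,I)\,|w-\bar w_t|&\text{in a window of type (b) or (c)},\end{cases}\tag{2.1}$$

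$$\gamma(u,y)=|y_0-\bar y_0|^2+\int_0^T\Gamma(t,u_t)\,dt+\sum_{I\text{ of type (c)}}\int_I|g_{i(I)}(t,y_t)|\,dt.\tag{2.2}$$

**Definition 2.1.** The *quadratic growth property for bounded strong solutions* holds if, for every $R>\|\bar u\|_\infty$, there are $\alpha,\varepsilon>0$ such that (1.1) holds for all feasible $(u,y)$ with $\|u\|_\infty\le R$ and $\|y-\bar y\|_\infty\le\varepsilon$.

By Lemma 4.1, $\sqrt\gamma$ controls $\|y-\bar y\|_\infty$, as well as the $L^1$ norm of $u-\bar u$ outside the arcs of type (c).

### 2.4 Multipliers

Set $H=pf$, $H^a=pf+\nu c$, $\Phi=(\Phi^E,\Phi^I)$ and $\Phi[\beta,\Psi]=\beta\phi+\Psi\Phi$. A *Lagrange multiplier* is a nonzero $\lambda=(\beta,\Psi,\nu,\mu)$ with the following properties. We have $\beta\ge0$, $\Psi^I\ge0$ and $\Psi^I\Phi^I(\bar y)=0$. The function $\nu\in L^\infty$ satisfies $\nu\ge0$ and $\nu_tc(t)=0$. Each $\mu_i$ is a finite nonnegative measure on $Z_i$. Finally, there is a costate $p\in BV$ such that

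$$-dp=D_yH^a\,dt+d\mu\,Dg,\qquad(-p_{0-},p_{T+})=D\Phi[\beta,\Psi],\qquad D_uH^a=0.\tag{2.3}$$

**Definition 2.2.** For $a\ge0$ and $R>\|\bar u\|_\infty$, let $\Lambda_a^R$ be the set of Lagrange multipliers such that

$$p_tf(t,u,\bar y_t)-p_tf(t,\bar u_t,\bar y_t)\ge a\,\Gamma(t,u)\quad\text{for a.a. }t\text{ and all }u\in U(t),\ |u|\le R,\tag{2.4}$$

$$d\mu_{i(I)}\ge a\,dt\quad\text{on each }I\text{ of type (c)}.\tag{2.5}$$

*Only when the full-rank condition fails*, we also require

$$D^2_{uu}H^a(t)(v)^2\ge2a|v|^2\quad\text{for a.a. }t,\tag{2.6}$$

for all $v\in\mathbb R^m$ (with zero $w$-component in the windows of types (b) and (c)).

Under the full-rank condition, $\Lambda_0^R$ is thus the set of Pontryagin multipliers for the bound $R$.

### 2.5 Tools for the second-order analysis

A pair $(i,\tau)$ with $\tau\in(0,T)$ is a *reducible touch point* if $g_i$ is of higher order, $Dg_i^{(1)}(t)$ is continuous at $\tau$, and

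$$g_i(t,\bar y_t)=-\tfrac12\kappa_{i,\tau}(t-\tau)^2+o((t-\tau)^2),\qquad\kappa_{i,\tau}>0.$$

We fix a finite set $\mathcal T$ of such points, outside the windows, and put $\sigma_{i,\tau}(z)=(Dg_i^{(1)}(\tau)z_\tau)^2/\kappa_{i,\tau}$. Until Section 6, other isolated contact points are allowed.

A *direction* is a pair $(V,z)\in L^2((0,T)\times(0,1);\mathbb R^m)\times H^1(0,T;\mathbb R^n)$ such that

$$\dot z_t=Df(t)(v_t,z_t),\qquad v_t:=\int_0^1V(t,\omega)\,d\omega.$$

The variable $\omega$ accounts for fast oscillations. The direction is *ordinary* if $V=v$. The *critical cone* $\mathcal C$ consists of the directions such that:

- $D\phi\,z\le0$, $D\Phi^Ez=0$, and $D\Phi_l^Iz\le0$ for the active indices $l$;
- $Dc_l(t)(V(t,\omega),z_t)\le0$ for a.a. $(t,\omega)$ with $c_l(t)=0$;
- $Dg_i(t)z_t\le0$ for all $t\in Z_i$, except when $g_i$ is of first order and $t\in\Theta$ is isolated in $Z_i$.

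The Hessian of the Lagrangian is

$$\Omega[\lambda](V,z)=\iint D^2H^a(V,z)^2\,d\omega\,dt+D^2\Phi[\beta,\Psi](z)^2+\int d\mu\,D^2g(z)^2+\sum_{(i,\tau)\in\mathcal T}\mu_i(\{\tau\})\,\sigma_{i,\tau}(z).\tag{2.7}$$

On ordinary directions it is the form used in [6]. Integrating (2.3) by parts gives, for every direction,

$$\beta D\phi\,z+\Psi D\Phi\,z+\iint\nu\,Dc(V,z)\,d\omega\,dt+\int d\mu\,Dg\,z=0.\tag{2.8}$$

## 3 Reduction of jump times

Assumptions 1–4 are in force from now on. We begin with junction conditions; compare [3, Section 2] for control-affine systems.

**Lemma 3.1.** *Let $\lambda\in\Lambda_0^R$. Then $p_{\theta-}[f]=p_{\theta+}[f]=0$ for all $\theta\in\Theta$. If $g_i$ is of first order, the restriction of $\mu_i$ to each $I\in\mathcal I$ is absolutely continuous; in particular, $\mu_i(\{\theta\})=0$.*

*Proof.* Letting $t\to\theta\pm$ in (2.4) gives $p_{\theta\pm}(f(\theta,u,\bar y_\theta)-f^\pm)\ge0$ whenever $|u|\le R$ and $c(\theta,u,\bar y_\theta)<0$. By Assumption 3(ii), this extends to all $u$ near $u^-$ or $u^+$ with $c(\theta,u,\bar y_\theta)\le0$. Hence $p_{\theta-}[f]\ge0\ge p_{\theta+}[f]$.

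If $\theta\in Z_i$, then $g_i(t,\bar y_t)$ is maximal at $\theta$, so $Dg_i[f]\le0$. Therefore

$$0\le(p_{\theta-}-p_{\theta+})[f]=\sum_i\mu_i(\{\theta\})\,Dg_i[f]\le0.$$

This proves the first claim, and shows that $\mu_i(\{\theta\})=0$ if $Dg_i[f]\ne0$.

It follows that $u^+$ locally minimizes both functions $p_{\theta\pm}f(\theta,\cdot,\bar y_\theta)$ under the mixed constraints. Subtracting the two Lagrange multiplier rules shows that $\sum_i\mu_i(\{\theta\})D_ug_i^{(1)}(P^+)$ is a combination of the active $D_uc_l(P^+)$. By Assumption 3(ii), no first-order constraint has an atom at $\theta$.

In the interior of an arc of type (c), stationarity in $w$ gives $p_tb(t,\bar y_t)=0$. Differentiate this identity, using $Dg_l\,b=0$ for the higher-order constraints. We find that $(Dg_{i(I)}b)\,d\mu_{i(I)}$ has a bounded density. ∎

Choose a smooth row vector function $\rho=(\rho_1,\dots,\rho_N)$, supported in the interiors of the windows, with $\rho_j(\theta_j)=1$ and $\rho_j(\theta_l)=0$ for $l\ne j$. For small $\xi\in\mathbb R^N$, the map $\pi_\xi(t)=t+\rho_t\xi$ is a diffeomorphism of $[0,T]$. It preserves each window and sends $\theta_j$ to $\theta_j+\xi_j$. Set

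$$\hat f=(1+\dot\rho_t\xi)\,f(\pi_\xi(t),u,y),\qquad\hat c=c(\pi_\xi(t),u,y),\qquad\hat g=g(\pi_\xi(t),y).$$

The *reduced problem* $(\hat P)$ has state $(y,\xi)$, dynamics $\dot y=\hat f$ and $\dot\xi=0$, constraints $\hat c\le0$ and $\hat g\le0$, and the same end-point data as $(P)$. Its reference trajectory is $(\bar u,\bar y,0)$, and only small values of $\xi$ matter. A trajectory $(u,y)$ is feasible for $(P)$ if and only if $(u\circ\pi_\xi,y\circ\pi_\xi,\xi)$ is feasible for $(\hat P)$, and the two costs agree.

**Lemma 3.2.** *Problem $(\hat P)$ satisfies Assumptions 1–4, with the same $\mathcal I$, $U$, $\Gamma$ and $\mathcal T$. The sets $\Lambda_a^R$ of the two problems coincide.*

*Proof.* The data agree at $\xi=0$, and $\hat g_i^{(1)}=(1+\dot\rho\xi)\,g_i^{(1)}(\pi_\xi(t),u,y)$. Assumptions 1–3 and 4(ii) follow. Assumption 4(i) for $(\hat P)$ follows from 4(i) for $(P)$ and from 4(ii) with $t'=\pi_\xi(t)$.

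The costate equation for $\xi$ shows that the Lagrange multipliers of $(\hat P)$ are those of $(P)$ for which

$$\int(\dot\rho\,H+\rho\,D_tH^a)\,dt+\int\rho\,(d\mu\,D_tg)=0.$$

It thus suffices to prove, for $\lambda\in\Lambda_0^R$ and on each window, that

$$d\big(p_tf(t)\big)=D_tH^a\,dt+d\mu\,D_tg.\tag{3.1}$$

Off $\Theta$, the product rule, (2.3) and the identity $\nu_t\frac d{dt}c(t,\bar u_t,\bar y_t)=0$ give $d(pf)=D_tH^a\,dt-d\mu\,Dg\,f$. Moreover, $Dg_if=-D_tg_i$ at the contact points of $g_i$. At $\theta$, Lemma 3.1 gives

$$p_{\theta+}f^+-p_{\theta-}f^-=(p_{\theta+}-p_{\theta-})f^-=-\sum_i\mu_i(\{\theta\})\,Dg_if^-.$$

Only higher-order constraints contribute to this sum, and for them $Dg_if^-=-D_tg_i$ at a contact point. This proves (3.1). ∎

Let $\hat\gamma$, $\hat{\mathcal C}$ and $\hat\Omega$ be the objects of Section 2 for $(\hat P)$. To make them explicit, put $\varphi_t=\rho_t\xi$ and let $\mathbf D$ denote differentiation in $(t,u,y)$, with $p$ and $\nu$ frozen. A direction $(V,z,\xi)$ satisfies $\dot z=\mathbf Df(\varphi,v,z)+\dot\varphi f$. The linearized constraints are $\mathbf Dc(\varphi,V,z)$ and $\mathbf Dg(\varphi,z)$, and

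$$\begin{aligned}\hat\Omega[\lambda](V,z,\xi)={}&\iint\big[\mathbf D^2H^a(\varphi,V,z)^2+2\dot\varphi\,\mathbf DH(\varphi,V,z)\big]\,d\omega\,dt+D^2\Phi[\beta,\Psi](z)^2\\&+\int d\mu\,\mathbf D^2g(\varphi,z)^2+\sum_{\mathcal T}\mu_i(\{\tau\})\,\sigma_{i,\tau}(z).\end{aligned}\tag{3.2}$$

Time derivatives of the data occur only inside the windows.

**Lemma 3.3.** *Let $(u,y)$ be feasible with $\|u\|_\infty\le R$. If $\xi$ and $\|y-\bar y\|_\infty$ are small, then*

$$\hat\gamma(u\circ\pi_\xi,y\circ\pi_\xi,\xi)\le C\big(\gamma(u,y)+\|y-\bar y\|_\infty^2+|\xi|^2\big).$$

*Proof.* Let $t$ lie in a window and $t'=\pi_\xi(t)$, so that $|t'-t|\le C_0|\xi|$. If $\operatorname{dist}(t,\Theta)>2C_0|\xi|$, then $t$ and $t'$ lie in the same component of $J\setminus\Theta$, and $\operatorname{dist}(t,I)\le2\operatorname{dist}(t',I)$. Hence $\Gamma(t,u)\le2\Gamma(t',u)+C|\xi|^2$.

The remaining times have measure $O(|\xi|)$. At such a time, $\Gamma(t,u)$ and $\Gamma(t',u)$ are both within $O(|\xi|)$ of $\min_\pm|u-u^\pm|^2$ in type (a), and of $|u'-\bar u_\theta'|^2$ in types (b) and (c).

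Finally, for an arc of type (c), the set $\pi_\xi(I)\setminus I$ has measure $O(|\xi|)$, and on it $|g_{i(I)}(t,y_t)|=O(|\xi|+\|y-\bar y\|_\infty)$. Integrating these estimates proves the lemma. ∎

## 4 A decomposition principle

This section is written for $(P)$. By Lemma 3.2, it applies to $(\hat P)$ as well. We fix $R>\|\bar u\|_\infty$ and consider feasible trajectories with $\|u\|_\infty\le R$ for which $\delta y=y-\bar y$ is uniformly small. Constants may depend on $R$, but not on the trajectory.

### 4.1 Notations and first estimates

We first define a vector field $b$ in the windows of type (a). Let $A^\pm$ be the set of mixed constraints active at $P^\pm$, and let $Q^\pm$ be a right inverse of $D_uc_{A^\pm}(P^\pm)$. Put

$$S^\pm=-Q^\pm D_yc_{A^\pm}(P^\pm),\qquad F^\pm=D_yf(P^\pm)+D_uf(P^\pm)S^\pm,$$

$$b(t,y)=f\big(t,u^++S^+(y-\bar y_\theta),y\big)-f\big(t,u^-+S^-(y-\bar y_\theta),y\big).$$

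Then $b(\theta)=[f]$ and $Db(\theta)=F^+-F^-$.

In all three types, $b$ is $C^2$, so $\bar b_t=b(t,\bar y_t)$ and $Db(t)$ are Lipschitz. Moreover, $\bar b_\theta$ is a nonzero multiple of $[f]$, and

$$Dg_i(t,y)\,b(t,y)\equiv0\quad\text{if }g_i\text{ is of higher order}.\tag{4.1}$$

Let $B$ be the set of times in the windows of type (a) at which $\Gamma(t,u_t)<|u_t-\bar u_t|^2$. We describe the control perturbation by a vector $r$ and a scalar $\chi$:

- outside the windows, $r=u-\bar u$ and $\chi=0$;
- in type (a), $r=(u-\bar u)(1-1_B)$ and $\chi=\operatorname{sign}(\theta-t)\,1_B$;
- in types (b) and (c), $r=(u'-\bar u',0)$ and $\chi=w-\bar w$.

Write $\Gamma$ for $\Gamma(t,u_t)$. Then $|r|^2+\operatorname{dist}(t,I)|\chi|\le\Gamma$, and $c(t,\bar u_t+r_t,y_t)\le0$ off $B$. Taylor's formula gives

$$\delta\dot y=\chi\,(\bar b+Db\,\delta y)+Df(r,\delta y)+O\big(|r|^2+|\delta y|^2+1_B(\sqrt\Gamma+|\delta y|)\big).\tag{4.2}$$

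In each window we use the Goh variables $h_t=\int_{\min J}^t\chi$ and $\eta=\delta y-h\bar b$.

**Lemma 4.1.** *The quantities $\|\delta y\|_\infty$, $\|h\|_\infty$, $\|\eta\|_{H^1(J)}$ and $\int_{J\setminus I}|\chi|$ are $O(\sqrt{\gamma(u,y)})$. So are the measure of $B$ and the $H^1$ norm of $\delta y$ outside the windows.*

*Proof.* Splitting $J\setminus I$ according to whether $\operatorname{dist}(t,I)\le\sqrt\gamma$ gives $\int_{J\setminus I}|\chi|\le C\sqrt\gamma$. This also bounds the measure of $B$.

On an arc of type (c), with $i=i(I)$, the function $g_i(t,y_t)$ is uniformly bounded and uniformly Lipschitz. Hence

$$\max_I|g_i(t,y_t)|^2\le C\int_I|g_i(t,y_t)|\,dt\le C\gamma.$$

We also have

$$g_i(t,y_t)=Dg_i\,(\eta+h\bar b)+O(|\delta y|^2)\quad\text{on }I,\tag{4.3}$$

with $Dg_i\bar b\ne0$. For small $\|\delta y\|_\infty$, this yields $|h|\le C(\sqrt\gamma+|\eta|)$ on $I$.

Thus $|h_t|\le C(\sqrt\gamma+\max_{[\min J,t]}|\eta|)$ in every window. By (4.2), $|\dot\eta|\le C(\sqrt\Gamma+|\eta|+|h|)$ in the windows and $|\delta\dot y|\le C(\sqrt\Gamma+|\delta y|)$ outside. Gronwall's lemma, applied on successive intervals, concludes the proof. ∎

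We shall use the following identity. For $h,\eta\in H^1(J)$, set $z=\eta+h\bar b$ and $X=h\eta+\frac12h^2\bar b$. Then

$$\dot h\,Db\,z=\frac d{dt}(Db\,X)-\Big(\frac d{dt}Db\Big)X-Db\Big(h\dot\eta+\tfrac12h^2\dot{\bar b}\Big).\tag{4.4}$$

We also need Young measures. A bounded sequence $(v^k)$ in $L^2$ has a subsequence for which there is $V^0\in L^2((0,T)\times(0,1))$ with $v^k\rightharpoonup\int_0^1V^0d\omega$ and

$$\int\psi(t,v_t^k)\,dt\to\iint\psi(t,V^0(t,\omega))\,d\omega\,dt\tag{4.5}$$

for every bounded Carathéodory function $\psi$. This is the fundamental theorem [4], with the Young measure represented as the law of $V^0(t,\cdot)$ [12, Lemma 3.22].

Consider now feasible trajectories $(u^k,y^k)$ and numbers $s_k>0$ such that

$$\|u^k\|_\infty\le R,\quad\|\delta y^k\|_\infty\to0,\quad s_k\to0,\quad\gamma(u^k,y^k)=O(s_k^2),\quad\phi(y^k)-\phi(\bar y)\le o(s_k).\tag{4.6}$$

Let $z^k,v^k,h^k,\eta^k$ be the corresponding functions $\delta y,r,h,\eta$, *divided by $s_k$*. In particular, $\dot h^k=\chi^k/s_k$.

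**Lemma 4.2.** *Along a subsequence, $z^k$ converges boundedly and almost everywhere to a function $z$, and the convergence is locally uniform outside the intervals $I$. The limit is $H^1$ on each component of $[0,T]\setminus\Theta$, and its jump at $\theta\in\Theta$ is a multiple of $[f]$. If $z$ has no jump, then $(V,z)\in\mathcal C$, with $V$ defined by (4.7) below.*

*Proof.* By Lemma 4.1 we may assume that (4.5) holds, that $\eta^k\to\eta$ uniformly and weakly in $H^1(J)$, and that $z^k$ converges in the same senses outside the windows.

For $\varepsilon>0$, the variation of $h^k$ on $\{\operatorname{dist}(t,I)\ge\varepsilon\}$ is $O(s_k/\varepsilon)$. After extraction, $h^k$ therefore converges locally uniformly to a constant on each component of $J\setminus I$. On an arc of type (c), (4.3) and $\int_I|g_i(t,y_t^k)|\,dt=O(s_k^2)$ give

$$h^k\to-\frac{Dg_i\,\eta}{Dg_i\,\bar b}\in H^1(I)$$

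in $L^1(I)$, and almost everywhere after extraction. Calling the limit $h$, we have $z=\eta+h\bar b$. This proves the assertions on $z$.

Suppose that $z$ has no jump. Then $h\in H^1(J)$ and $\dot h=0$ off $I$. With $e_w$ the unit vector of the component $w$, define

$$V=V^0+\dot h\,e_w\ \text{ on the arcs of type (c)},\qquad V=V^0\ \text{ elsewhere}.\tag{4.7}$$

Divide (4.2) by $s_k$ and integrate. The remainder tends to zero in $L^1$, since $|B_k|\to0$. By (4.4), the primitives of $\chi^kDb\,z^k=s_k\dot h^kDb\,z^k$ are $O(s_k)$. In the limit, $\dot z=Df(\int V^0d\omega,z)+\dot h\bar b$, so $(V,z)$ is a direction.

The end-point conditions follow from the convergence of $z_0^k$ and $z_T^k$. If $t\notin B_k$ and $c_l(t)=0$, then $Dc_l(v^k,z^k)\le Cs_k(1+|v^k|^2)$. Applying (4.5) to

$$\psi(t,v)=1_{\{c_l(t)=0\}}\min\{1,(Dc_l(v,z_t))_+\}$$

gives the linearized mixed constraints for $V^0$. They hold for $V$ too, because the mixed constraints active inside an arc of type (c) do not involve $w$.

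Finally, $Dg_i\,z_t^k\le O(s_k)$ on $Z_i$. This passes to the limit outside the intervals $I$. For a higher-order constraint it also does so on $I$, since $Dg_i\,z^k=Dg_i\,\eta^k$ by (4.1). On an arc of type (c) we have $Dg_{i(I)}z=0$. The remaining case is a point $\theta$ that is not isolated in $Z_i$, where the inequality follows by continuity of $z$. ∎

### 4.2 Result

**Theorem 4.3.** *Let Assumptions 1–4 hold, and consider a sequence satisfying (4.6) and converging as in Lemma 4.2.*

*(i) If $z$ has no jump, then for all $\lambda\in\Lambda_0^{2R+1}$,*

$$\liminf_k\frac{\beta\,(\phi(y^k)-\phi(\bar y))}{s_k^2}\ge\frac12\,\Omega[\lambda](V,z).$$

*(ii) If $z=0$ and $\lambda\in\Lambda_a^{2R+1}$, then $\beta\,(\phi(y^k)-\phi(\bar y))\ge a\,\gamma(u^k,y^k)+o(s_k^2)$.*

The proof needs a lower estimate of the cost and a pointwise lemma. For a Lagrange multiplier $\lambda$, set

$$E_t(u,y)=p_tf(t,u,y)-p_tf(t)-D_yH^a(t)(y-\bar y_t),\qquad G_t=E_t(u_t,y_t)-\chi_t\,p_tDb(t)\,\delta y_t.$$

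Feasibility gives $\beta(\phi(y)-\phi(\bar y))\ge\Phi[\beta,\Psi](y)-\Phi[\beta,\Psi](\bar y)$. By (2.3), the linear part of the right-hand side equals $\int E_t(u_t,y_t)\,dt-\int d\mu\,Dg\,\delta y$. Expanding $g$ on its contact set, we obtain

$$\begin{aligned}\beta(\phi(y)-\phi(\bar y))\ge{}&\int G_t\,dt+\sum_i\int|g_i(t,y_t)|\,d\mu_i\\&+\int\chi\,pDb\,\delta y\,dt+\frac12\int d\mu\,D^2g(\delta y)^2\\&+\frac12D^2\Phi[\beta,\Psi](\delta y)^2+o(\|\delta y\|_\infty^2).\end{aligned}\tag{4.8}$$

**Lemma 4.4.** *Let $\lambda\in\Lambda_a^{2R+1}$, $a\ge0$, and let $\varepsilon>0$. There is $C_\varepsilon$ such that, if $\|\delta y\|_\infty$ is small enough,*

$$G_t\ge(a-\varepsilon)\,\Gamma(t,u_t)-C_\varepsilon|\delta y_t|^2\quad\text{for a.a. }t.$$

*Proof.* Fix $t$ and write $u=u_t$, $y=y_t$, $d=\delta y_t$. In a window of type (b) or (c), $U(t)$ is the product of a set with $[w_-,w_+]$, and

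$$G_t=E_t(\bar u_t+r,y)+\chi\,p\bar b+\tfrac12\chi\,pD^2b(d)^2+o(|d|^2).\tag{4.9}$$

Inequality (2.4) at $(\bar u_t',w)$ gives $\chi\,p\bar b\ge a\operatorname{dist}(t,I)|\chi|$. In these windows we may therefore replace $u$ by $\bar u_t+r$. This point satisfies the mixed constraints at $y$, has norm at most $2R$, and is no farther from $U(t)$ than $u$ is. After this reduction, $\chi=0$ and $\Gamma=|r|^2$ off $B$.

Put $\ell_1=\sqrt\Gamma+|d|$ and $\ell_2=\Gamma+|d|$. The case $\ell_1=0$ is trivial. When $\Gamma$ is small, any $O(\ell_1\ell_2)$ term is bounded by $\varepsilon\Gamma+C_\varepsilon|d|^2$.

▷ *$\Gamma$ is small, $t\notin B$, and the full-rank condition fails.* Since $\nu_tc(t,u,y)\le0$ and $D_uH^a=0$,

$$E_t(\bar u_t+r,y)\ge\tfrac12D^2H^a(r,d)^2+o(|r|^2+|d|^2).\tag{4.10}$$

The estimate follows from (2.6) and Young's inequality. Note that (4.10) itself holds with or without the full-rank condition.

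▷ *$\Gamma$ is small, in the other cases.* If $t\notin B$, take $P=(t,\bar u_t,\bar y_t)$, $A=A(t)$ and $Q=Q_t$. If $t\in B$, take $(P,A,Q)=(P^+,A^+,Q^+)$ for $t<\theta$ and $(P^-,A^-,Q^-)$ for $t>\theta$. In each case $(t,u,y)$ lies within $O(\ell_1)$ of $P$. For a constant $K$, set

$$\tilde u=u+Q\big(D_yc_A(P)\,d-K\ell_1\ell_2\mathbf 1\big).$$

As long as $K\ell_1\le1$, we have $|\tilde u-u|=O(\ell_2)$ and

$$c_A(t,\tilde u,\bar y_t)=c_A(t,u,y)-K\ell_1\ell_2\mathbf 1+O(\ell_1\ell_2),$$

with constants independent of $K$. Fix $K$ large. The constraints outside $A$ are uniformly negative near $P$, so $\tilde u\in U(t)$ for small $\ell_1$. Moreover, $\Gamma(t,\tilde u)\ge\Gamma-O(\ell_1\ell_2)$.

With $F=(D_yf-D_uf\,Q\,D_yc_A)(P)$, we have $f(t,u,y)-f(t,\tilde u,\bar y_t)=Fd+O(\ell_1\ell_2)$. Hence (2.4) at $\tilde u$ gives

$$E_t(u,y)\ge a\Gamma+\big(p_tF-D_yH^a(t)\big)d-O(\ell_1\ell_2).$$

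If $t\notin B$, stationarity gives $\nu_A=-pD_uf\,Q$, so $p_tF=D_yH^a(t)$.

If $t\in B$ and $t<\theta$, then $|t-\theta|\le\Gamma$ is small, so $\nu_t$ is supported in $A^-$. Stationarity now gives $D_yH^a(t)=p_tF^-+O(\Gamma)$. Since $F=F^+$,

$$p_tF-D_yH^a(t)=\chi\,p_tDb(t)+O(\Gamma).$$

The case $t>\theta$ is symmetric. In all cases, $G_t\ge a\Gamma-O(\ell_1\ell_2)$.

▷ *$\Gamma$ exceeds the positive threshold fixed in the previous cases.* By Assumption 4(i), there is $\tilde u\in U(t)$ with $|\tilde u-u|=o(1)$ as $\|\delta y\|_\infty\to0$, uniformly in $t$. Then (2.4) gives $G_t\ge a\Gamma-o(1)\ge(a-\varepsilon)\Gamma$. ∎

*Proof of Theorem 4.3.* We divide (4.8) by $s_k^2$ and treat its terms separately. The end-point term converges.

▷ *The second line of (4.8).* We claim that it converges to

$$\int\dot h\,pDb\,z\,dt+\frac12\int d\mu\,D^2g(z)^2.\tag{4.11}$$

Outside the windows this follows from uniform convergence. In a window, insert (4.4) for $(h^k,\eta^k)$ and integrate $p\,\frac d{dt}(Db\,X^k)$ by parts, using (2.3). The boundary terms and the Lebesgue integrals converge. Indeed, $h^k\to h$ boundedly almost everywhere and at the ends of $J$, $\eta^k\to\eta$ uniformly, and $\dot\eta^k\rightharpoonup\dot\eta$ in $L^2$.

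The terms involving $\mu_i$ add up to

$$\int_J\Big[Dg_i\,Db\,X^k+\tfrac12D^2g_i(z^k)^2\Big]d\mu_i=\int_J\Big[D(Dg_i\,b)\,X^k+\tfrac12D^2g_i(\eta^k)^2\Big]d\mu_i.$$

If $g_i$ is of higher order, the coefficient of $X^k$ on the right vanishes by (4.1). If it is of first order, then $X^k\to X$ $\mu_i$-almost everywhere, by Lemma 3.1. So these terms converge too. Reversing the computation for $(h,\eta)$ proves the claim.

▷ *Proof of (ii).* If $z=0$, then (4.11) vanishes, $\|\delta y^k\|_2=o(s_k)$ and $\delta y_0^k=o(s_k)$. The result follows from (4.8), (2.5) and Lemma 4.4, since $\varepsilon$ is arbitrary.

▷ *The integral of $G$.* Let $\vartheta:\mathbb R^m\to[0,1]$ be continuous, compactly supported and equal to $1$ on the unit ball. For $L>0$, set $\vartheta^k=(1-1_{B_k})\,\vartheta(v^k/L)$. Then $\int(1-\vartheta^k)\le CL^{-2}+o(1)$. Where $\vartheta^k>0$, estimates (4.9) and (4.10), together with $\chi^kp\bar b\ge0$, give uniformly

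$$s_k^{-2}G^k\ge\tfrac12D^2H^a(v^k,z^k)^2+\tfrac12\chi^kpD^2b(z^k)^2+o(1).$$

The functions $\chi^k$ are bounded and their primitives tend to zero, so they tend weakly\* to zero. As $z^k\to z$ in $L^2$, we get $\int\chi^kpD^2b(z^k)^2\,dt\to0$.

Apply the last displayed bound to $\vartheta^kG^k$, and Lemma 4.4 with $a=0$ to $(1-\vartheta^k)G^k$. By (4.5),

$$\liminf_k s_k^{-2}\int G^k\ge\frac12\iint\vartheta(V^0/L)\,D^2H^a(V^0,z)^2-C\varepsilon-C_\varepsilon'L^{-2}.$$

Letting $L\to\infty$ and then $\varepsilon\to0$ gives the lower bound $\frac12\iint D^2H^a(V^0,z)^2$. On an arc of type (c),

$$D^2H^a(V,z)^2=D^2H^a(V^0,z)^2+2\dot h\,pDb\,z.$$

Adding (4.11) therefore gives half of the two integral terms of (2.7).

▷ *The touch points.* Let $(i,\tau)\in\mathcal T$ and $x\in\mathbb R$. Integrating $g_i^{(1)}(t,y_t^k)-g_i^{(1)}(t,\bar y_t)$ from $\tau$ to $t_k=\tau+s_kx$ gives

$$0\ge g_i(t_k,y^k_{t_k})=g_i(\tau,y_\tau^k)+s_k^2\Big(x\,Dg_i^{(1)}(\tau)z_\tau-\tfrac12\kappa_{i,\tau}x^2\Big)+o(s_k^2).$$

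Maximizing over $x$ yields $\liminf s_k^{-2}|g_i(\tau,y_\tau^k)|\ge\frac12\sigma_{i,\tau}(z)$. The second term on the right of (4.8) thus provides half of the last term of (2.7). This proves (i). ∎

## 5 Quadratic growth for bounded strong solutions

**Theorem 5.1.** *Let Assumptions 1–4 hold. Suppose that for every $R>\|\bar u\|_\infty$:*

1. *the set $\Lambda_a^R$ is nonempty for some $a>0$;*
2. *for every $(V,z,\xi)\in\hat{\mathcal C}$ with $(z,\xi)\ne0$, there is $\lambda\in\Lambda_0^R$ such that $\hat\Omega[\lambda](V,z,\xi)>0$.*

*Then the quadratic growth property for bounded strong solutions holds at $(\bar u,\bar y)$.*

*Proof.* Otherwise there are $R$ and feasible trajectories with $\|u^k\|_\infty\le R$, $\|\delta y^k\|_\infty\to0$ and

$$\phi(y^k)-\phi(\bar y)<\gamma_k/k,\qquad\gamma_k:=\gamma(u^k,y^k).\tag{5.1}$$

For large $k$ we have $\gamma_k>0$, since $\gamma_k=0$ would give $y^k=\bar y$ by Lemma 4.1. Take $\lambda^*\in\Lambda_a^{2R+1}$ with $a>0$.

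▷ *First step: $\gamma_k\to0$.* By (4.8), (2.5) and Lemma 4.4,

$$\beta^*\gamma_k/k\ge\tfrac a2\gamma_k-O(\|\delta y^k\|_\infty).$$

Hence $\gamma_k\to0$, and (4.6) holds with $s_k=\sqrt{\gamma_k}$.

▷ *Second step: choice of the change of time.* Let $\tilde z$ be a limit of $\delta y^k/s_k$ given by Lemma 4.2. If $\tilde z=0$, Theorem 4.3(ii) gives $\beta^*\gamma_k/k\ge a\gamma_k+o(\gamma_k)$, which is impossible. So $\tilde z\ne0$. Define $\xi\in\mathbb R^N$ by

$$\tilde z_{\theta_j+}-\tilde z_{\theta_j-}=-\xi_j\,[f]_{\theta_j},$$

and let $\pi_k=\pi_{s_k\xi}$. The trajectories $(u^k\circ\pi_k,\,y^k\circ\pi_k,\,s_k\xi)$ are feasible for $(\hat P)$. By Lemmas 3.3 and 4.1, they satisfy (4.6) for that problem. Furthermore, in $L^1$,

$$\frac{y^k\circ\pi_k-\bar y}{s_k}=\frac{\delta y^k\circ\pi_k}{s_k}+\frac{\bar y\circ\pi_k-\bar y}{s_k}\longrightarrow z:=\tilde z+(\rho\xi)\,\dot{\bar y}.$$

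By the choice of $\xi$, the function $z$ has no jump. Also $(z,\xi)\ne0$, because $\tilde z\ne0$.

▷ *Third step: contradiction.* Lemma 4.2, applied to $(\hat P)$, provides a subsequence and $V$ such that $(V,z,\xi)\in\hat{\mathcal C}$. The change of time preserves the cost. Hence (5.1), Lemma 3.2 and Theorem 4.3(i) give $\hat\Omega[\lambda](V,z,\xi)\le0$ for all $\lambda\in\Lambda_0^{2R+1}$. This contradicts condition 2. ∎

*Remark 5.2.* For $\mathcal I=\emptyset$ we recover [6, Theorem 5.3]. We read that theorem as its proof requires: the Legendre assumption applies to the multipliers used in the sufficient conditions, the control in its Assumption 4 takes values in $U(t)$, and $Dg_i^{(1)}$ is continuous at the touch points.

Indeed, testing a Legendre form on unit controls supported in sets of vanishing measure shows that $D^2_{uu}H^a$ is uniformly positive definite. Thus (2.6) holds for small $a$. If $(V,z)$ is critical, so is the ordinary direction $(v,z)$, and $\Omega[\lambda](V,z)\ge\Omega[\lambda](v,z)$ by Jensen's inequality. Conditions 1 and 2 follow.

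*Remark 5.3.* Without a Legendre assumption, ordinary directions are not enough. Take $\dot y=u\in\mathbb R_+^2$, $y(0)=0$, $\bar u=0$ and the cost

$$\int_0^1\big[(u_1+u_2)^2+u_1u_2+(y_1-y_2)^2\big]dt-\big(y_1(1)+y_2(1)\big)^2.$$

Condition 1 holds. By the Cauchy-Schwarz inequality, this quadratic cost is positive for every nonzero $u\ge0$. Yet controls alternating rapidly between $(s,0)$ and $(0,s)$ show that quadratic growth fails.

*Remark 5.4.* Suppose that the control is scalar, enters affinely, and is bang-bang outside the arcs of type (c). By condition 1 and (2.8), a critical direction has $V=0$ on the bang arcs, and its linearized state constraint vanishes on the arcs of type (c). Its mean $v$ is then determined by $(z_0,\xi)$, and $\hat\Omega$ depends on $V$ only through $v$. Condition 2 becomes a finite-dimensional test, as in [2, 9, 13].

## 6 Characterization of quadratic growth

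We now prove the converse under additional assumptions. Set $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=D_tg_i^{(j)}+D_yg_i^{(j)}f$. The *order* $q_i$ of $g_i$ is the first $j$ for which $g_i^{(j)}$ depends on $u$.

**Assumption 5.** The mappings $f$ and $g$ are $C^\infty$, and each $q_i$ is finite. The set $\Delta_i=Z_i\setminus\{\tau:(i,\tau)\in\mathcal T\}$ has finitely many connected components. A component may be a single point only if $q_i=1$ and this point is not in $\Theta$.

An end point $\theta\in\Theta$ of a component is *transversal* if $g_i^{(q_i)}(t)$ has a nonzero limit as $t\to\theta$ from outside the component. Let $\Delta_i^\delta\subset[0,T]$ be obtained by extending each component by $\delta$ beyond each end point that is not transversal.

**Assumption 6.** For some $\delta>0$, the matrix $M_t$ with rows $D_uc_l(t)$, for $c_l(t)\ge-\delta$, and $D_ug_i^{(q_i)}(t)$, for $t\in\Delta_i^\delta$, has a measurable, essentially bounded right inverse $M_t^+$.

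This implies the full-rank condition. It allows the control to be at a bound just before a transversal entry point.

**Assumption 7.** Problem $(\hat P)$ has a Lagrange multiplier such that, for all $i$, the support of $\mu_i$ contains the components of $\Delta_i$ of positive length.

**Assumption 8.** Every multiplier in $\bigcap_R\Lambda_0^R$ has $\beta>0$.

Write $\hat z=(z,\xi)$ and $\tilde z=z-(\rho\xi)\dot{\bar y}$. The jump of $\tilde z$ at $\theta_j$ is $-\xi_j[f]$, so $\tilde z\ne0$ whenever $\hat z\ne0$.

We call $(V,\hat z)\in\hat{\mathcal C}$ *radial* if it has two properties. First, $V(t,\cdot)$ takes values $v_t^1,\dots,v_t^K$ on the $K$ equal subintervals of $(0,1)$, with $v^j\in L^\infty$. Second, for some $s>0$,

$$c+sD\hat c(v^j,\hat z)\le0\ \text{ a.e., for all }j,\qquad g_i+sD\hat g_i\,\hat z\le0\ \text{ near }\Delta_i,\text{ for all }i.\tag{6.1}$$

These inequalities then hold for all smaller $s$.

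**Lemma 6.1.** *Under Assumptions 1–7, the radial directions are dense in $\hat{\mathcal C}$.*

*Proof.* Let $(V,\hat z)\in\hat{\mathcal C}$. Averaging $V$ in $\omega$ over $K$ equal subintervals preserves $\hat z$ and criticality, and the averages converge to $V$. So we may assume that $V$ is given by $v^1,\dots,v^K\in L^2$. By (2.8) for $(\hat P)$ and Assumption 7, $D\hat g_i\,\hat z=0$ on the components of $\Delta_i$ of positive length.

Along any direction, the chain rule gives

$$\frac{d^j}{dt^j}(D\hat g_i\,\hat z)=D\hat g_i^{(j)}\hat z\quad(j<q_i),\qquad\frac{d^{q_i}}{dt^{q_i}}(D\hat g_i\,\hat z)=D\hat g_i^{(q_i)}(v,\hat z),$$

and $D_u\hat g_i^{(q_i)}=D_ug_i^{(q_i)}$ at $\xi=0$. Let $M_t'$ consist of the $(y,\xi)$-derivatives of the functions $\hat c_l$ and $\hat g_i^{(q_i)}$ corresponding to the rows of $M_t$. Put $W^j=v^j+M^+M'\hat z$.

For a scalar $\vartheta\in L^\infty(0,T)$, define a direction by the feedback

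$$v^{j,\vartheta}=\vartheta W^j-M^+M'\hat z^\vartheta,\qquad\hat z_0^\vartheta=\hat z_0.$$

It depends affinely on $\vartheta$, is continuous under bounded a.e. convergence of $\vartheta$, and equals $(V,\hat z)$ for $\vartheta=1$. Moreover,

$$Mv^{j,\vartheta}+M'\hat z^\vartheta=\vartheta\,(Mv^j+M'\hat z).\tag{6.2}$$

Let $\mathcal E_k$ be the set of times at which all $|W^j|\le k$, no $c_l(t)$ lies in $(-1/k,0)$, and no $\operatorname{dist}(t,\Delta_i)$ lies in $(0,1/k)$. These sets increase to a set of full measure. Let $\mathcal X$ be the space of bounded functions vanishing outside some $\mathcal E_k$.

Evaluate $\hat z^\vartheta$ at $T$, at the touch points in $\mathcal T$, and at one point of each component of each $\Delta_i$. Let $\mathcal L$ be the linear part of this affine map of $\vartheta$. The space $\mathcal L(\mathcal X)$ is finite-dimensional, so it contains $\mathcal L(1)=\lim\mathcal L(1_{\mathcal E_k})$. Using a linear right inverse of $\mathcal L:\mathcal X\to\mathcal L(\mathcal X)$, we find functions $\psi^k$, supported in a fixed $\mathcal E_{k_0}$, such that

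$$\mathcal L(1_{\mathcal E_k}+\psi^k)=\mathcal L(1),\qquad\|\psi^k\|_\infty\to0.$$

For large $k$, the function $\vartheta^k=1_{\mathcal E_k}+\psi^k$ is nonnegative and vanishes outside $\mathcal E_k$. The corresponding directions $(V^k,\hat z^k)$ are bounded and converge to $(V,\hat z)$. Their states agree with $\hat z$ at $0$ and at the selected times.

By (6.2), $D\hat c_l(V^k,\hat z^k)\le0$ wherever $c_l(t)>-1/k$. Together with boundedness, this gives the first part of (6.1).

Also by (6.2), $D\hat g_i\,\hat z^k$ vanishes on each component of positive length, and up to distance $1/k$ beyond its nontransversal end points. Near a one-point component it is a nonpositive constant. Beyond a transversal end point $\theta$ it is $O(|t-\theta|^{q_i})$, whereas $g_i(t)\le-C^{-1}|t-\theta|^{q_i}$. Hence $(V^k,\hat z^k)$ is critical and radial. ∎

The next proof uses relaxation by finitely many controls, as in [5].

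**Lemma 6.2.** *Let Assumptions 1–6 and the quadratic growth property hold. For every $R>\|\bar u\|_\infty$ there are $\alpha,\alpha'>0$ such that:*

*(i) there is a multiplier $\lambda=(\beta,\Psi,\nu,\mu)$ belonging to $\Lambda_{\alpha\beta}^R$;*

*(ii) for every radial direction there is $\lambda\in\Lambda_0^R$ with $\hat\Omega[\lambda](V,\hat z)\ge2\alpha'\beta\,\|\tilde z\|_\infty^2$.*

*Proof.* Let $\alpha$ be the growth constant for the bound $R+1$. By Lemma 4.1, choose $\alpha'$ such that $\alpha\gamma\ge\alpha'\|\delta y\|_\infty^2$. We prove both statements together, taking $(V,\hat z)=0$ in case (i). Brackets $\langle\cdot\rangle$ denote the average over $j=1,\dots,K$, and $A=A(t)$.

▷ *First step: second-order corrections.* A *correction* is a pair $e=(\zeta_0,\sum_l\varpi_l\delta_{u^l})$. Here $\zeta_0\in\mathbb R^n$, the sum is finite, $\varpi_l\ge0$, and each $u^l$ is a control with $\|u^l\|_\infty\le R+1$ and $c(t,u_t^l,\bar y_t)$ uniformly negative. Corrections form a convex cone. Define $r^j$ and $\zeta$, with initial value $\zeta_0$, by

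$$r^j=-Q\big(D_yc_A\,\zeta+\tfrac12D^2\hat c_A(v^j,\hat z)^2\big),\tag{6.3}$$

$$\dot\zeta=\big\langle Df(r^j,\zeta)+\tfrac12D^2\hat f(v^j,\hat z)^2\big\rangle+\sum_l\varpi_l\big(f(t,u_t^l,\bar y_t)-f(t)\big).$$

In case (ii), let $\Xi(e)=\alpha'\|\tilde z\|_\infty^2$. In case (i), let

$$\Xi(e)=\alpha\sum_l\varpi_l\int\Gamma(t,u_t^l)\,dt-\alpha\sum_{I\text{ of type (c)}}\int_IDg_{i(I)}\,\zeta\,dt.$$

Consider the affine map $\mathcal F(e)$ with components

$$D\phi\,\zeta+\tfrac12D^2\phi(z)^2-\Xi(e),\qquad D\Phi\,\zeta+\tfrac12D^2\Phi(z)^2,$$

$$\Big(Dg_i\,\zeta+\tfrac12D^2\hat g_i(\hat z)^2+\tfrac12\sum_{\tau:(i,\tau)\in\mathcal T}\sigma_{i,\tau}(z)1_{\{\tau\}}\Big)\Big|_{Z_i}\in C(Z_i).$$

Inactive end-point inequalities are omitted. Let $\mathcal F^E$ be the part corresponding to $\Phi^E$, and call the other components the *inequality components*.

▷ *Second step: consequence of growth.* We claim that $0$ is not interior to the convex set

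$$\{\mathcal F^E(e):\text{ all inequality components of }\mathcal F(e)\text{ are negative}\}.$$

Suppose it is. Then there is a simplex $\Sigma$ of corrections on which the inequality components are uniformly negative, and which $\mathcal F^E$ maps bijectively onto a simplex with $0$ in its interior. These properties persist if we add $-\varepsilon Q\mathbf 1$ to (6.3), with $\varepsilon>0$ small. We do so.

For $e\in\Sigma$ and small $s>0$, consider $(\hat P)$ with parameter $s\xi$ and initial state $\bar y_0+sz_0+s^2\zeta_0$. Use the relaxed control giving weight $s^2\varpi_l$ to $u^l$, and weight $(1-s^2\sum\varpi_l)/K$ to each $\bar u+sv^j+s^2r^j$. By Taylor's formula and Gronwall's lemma, its state is

$$\bar y+sz+s^2\zeta+o(s^2),\quad\text{uniformly in }t\text{ and }e.\tag{6.4}$$

Now divide $[0,T]$ into short equal intervals. In each of them, apply these finitely many controls in turn, for durations proportional to their weights. For fixed $s$, the resulting states converge uniformly to the relaxed state as the mesh tends to zero, uniformly on the compact set $\Sigma$. The integral of $\Gamma$ converges likewise to its relaxed value. We choose the mesh so that these errors are $o(s^2)$. The state then still satisfies (6.4), and it depends continuously on $e$.

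For small $s$, all inequality constraints hold:

- The controls $u^l$ satisfy the mixed constraints with a uniform margin. For the other controls, $\hat c_A=c_A+sD\hat c_A(v^j,\hat z)-\varepsilon s^2\mathbf 1+o(s^2)<0$ by (6.1), and the components outside $A$ have a uniform margin.
- Near $\Delta_i$, we use (6.1) and the negativity of the corresponding component of $\mathcal F$. Away from $Z_i$ there is a uniform margin.
- Near a touch point, $g_i+sDg_i\,z$ can be positive only for $|t-\tau|=O(s)$. Expanding at $\tau$ and using $Dg_i\,z_\tau\le0$ bounds it by $\frac12s^2\sigma_{i,\tau}(z)+o(s^2)$. This is absorbed by the corresponding component of $\mathcal F$.
- The end-point inequalities follow from criticality and from the sign of $\mathcal F$.

Since $s^{-2}\Phi^E=\mathcal F^E(e)+o(1)$ uniformly on $\Sigma$, Brouwer's theorem gives $e_s\in\Sigma$ for which $\Phi^E=0$. Undoing the change of time yields a feasible trajectory $(u^s,y^s)$ of $(P)$ such that

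$$\phi(y^s)-\phi(\bar y)\le s^2\big(\Xi(e_s)-\varepsilon'\big),$$

with $\varepsilon'>0$ independent of $s$.

On the other hand, $\alpha\gamma(u^s,y^s)\ge s^2\Xi(e_s)+o(s^2)$. In case (i), this follows from the construction and (6.4). In case (ii), it follows from $(y^s-\bar y)(\pi_{s\xi}(t))=s\tilde z_t+o(s)$ for a.a. $t$. This contradicts quadratic growth and proves the claim.

▷ *Third step: the multiplier.* There is a nonzero functional $(\beta,\Psi,\mu^0)$, nonnegative in the inequality components, that is nonnegative on the range of $\mathcal F$. Indeed, if the range of $\mathcal F^E$ lies in a hyperplane, take a normal vector with the appropriate sign. Otherwise, add arbitrary positive elements to the inequality components of the range of $\mathcal F$. The resulting convex set has nonempty interior, and by the claim $0$ is not an interior point, so the Hahn-Banach theorem applies.

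In case (ii), let $a=0$ and $\mu=\mu^0$. In case (i), let $a=\alpha\beta$ and obtain $\mu$ by adding $a1_I\,dt$ to $\mu^0_{i(I)}$ for each arc of type (c). Define

$$-dp=p\,(D_yf-D_uf\,Q\,D_yc_A)\,dt+d\mu\,Dg,\qquad p_{T+}=D_{y_T}\Phi[\beta,\Psi],$$

and let $\nu_A=-pD_uf\,Q$, the other components of $\nu$ being zero. After integrating $p\dot\zeta$ by parts, the separation inequality reads

$$\begin{aligned}0\le{}&\big(p_{0-}+D_{y_0}\Phi[\beta,\Psi]\big)\zeta_0+\tfrac12\hat\Omega[\lambda](V,\hat z)-\beta\,\Xi(0)\\&+\sum_l\varpi_l\int\big[p_tf(t,u_t^l,\bar y_t)-p_tf(t)-a\Gamma(t,u_t^l)\big]dt.\end{aligned}\tag{6.5}$$

Since $\zeta_0$ is free, the initial transversality condition holds. Since the weights are arbitrary, each integral is nonnegative.

Take $u^l$ equal to a rational vector $u$, with $|u|<R+1$, on a measurable set where $c(t,u,\bar y_t)$ is uniformly negative, and equal to $\bar u+\varepsilon\bar v$ elsewhere. Letting $\varepsilon\to0$, and then varying the set and $u$, gives (2.4).

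By the full-rank condition, $U(t)$ coincides near $\bar u_t$ with $\{u:c(t,u,\bar y_t)\le0\}$, and the Karush-Kuhn-Tucker conditions hold at the minimizer $\bar u_t$. Multiplying them by $Q_t$ identifies their multiplier with $\nu_t$. Hence $\nu\ge0$, $\nu c=0$ and $D_uH^a=0$, so $\lambda\in\Lambda_a^R$. This proves (i). Taking $e=0$ in (6.5) proves (ii). ∎

**Theorem 6.3.** *Let Assumptions 1–8 hold. Then the quadratic growth property for bounded strong solutions holds at $(\bar u,\bar y)$ if and only if conditions 1 and 2 of Theorem 5.1 hold for every $R>\|\bar u\|_\infty$.*

*Proof.* Only necessity remains to be proved. Normalize the multipliers by $\beta+|\Psi|+\sum_i\mu_i([0,T])=1$. This is possible because the full-rank condition gives $|\nu_t|\le C|p_t|$. By Gronwall's lemma, normalized multipliers have $p$ bounded in $BV$ and $\nu$ bounded in $L^\infty$.

There are $R_0$ and $\beta_0>0$ such that $\beta\ge\beta_0$ for all normalized $\lambda\in\Lambda_0^R$ with $R\ge R_0$. Otherwise, weak\* compactness and Helly's theorem would give a normalized element of $\bigcap_R\Lambda_0^R$ with $\beta=0$, contrary to Assumption 8. The sets $\Lambda_a^R$ decrease with $R$, so it suffices to consider $R\ge R_0$.

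Condition 1 follows from Lemma 6.2(i). Let $(V,\hat z)\in\hat{\mathcal C}$ with $\hat z\ne0$. Take radial approximations $(V^k,\hat z^k)$ from Lemma 6.1, and normalized multipliers $\lambda^k$ from Lemma 6.2(ii). The forms $\hat\Omega[\lambda^k]$ are uniformly bounded, so

$$\hat\Omega[\lambda^k](V,\hat z)=\hat\Omega[\lambda^k](V^k,\hat z^k)+o(1)\ge2\alpha'\beta_0\|\tilde z\|_\infty^2+o(1).$$

Since $\tilde z\ne0$, this is positive for large $k$. ∎

*Remark 6.4.* For $\mathcal I=\emptyset$, Assumptions 5–8 follow from those of [6, Theorem 6.3]. In particular, the surjectivity assumed there implies Assumption 6: the adjoint of $(v,z_0)\mapsto Mv+M'z$ is bounded below, and it suffices to test it on functions supported in sets of small measure. Theorem 6.3 needs neither the Legendre assumption of [6] nor strict complementarity for the mixed constraints.

*Example 6.5.* Let $k\in\mathbb R$. On $[-1,1]$, minimize

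$$\int_{-1}^1\big[u^2(1-u)+tu^2-y\big]dt+y_{-1}-\frac k2(y_{-1}+1)^2$$

subject to $\dot y=u$, $u\le1$ and $y\le0$, with free end points. An additional state puts the problem in the form $(P)$. Take $\bar y_t=\min(t,0)$. The control jumps from $1$ to $0$ at the entry point $\theta=0$, which is transversal and of type (a).

Up to scaling, the only multiplier is given by

$$\beta=1,\qquad p_t=\min(t,0),\qquad\nu_t=(1+3|t|)1_{\{t<0\}},\qquad d\mu=1_{[0,1]}\,dt.$$

Assumptions 1–8 hold, and $D^2_{uu}H^a<0$ for $t<0$. The increment of the Hamiltonian is $u^2(1-u+t)$ for $t>0$. For $t<0$ it is

$$(1-u)\big(u^2+|t|(u+2)\big)\ge\tfrac12(1-u)(u^2+|t|).$$

Distinguishing $u\le\frac12$ from $u\ge\frac12$ gives condition 1.

By (2.8), the critical directions are those with $V=0$ and $z=(\rho-1)\xi$ for $t<0$, and with $v=z=0$ for $t>0$. Formula (3.2) gives

$$\hat\Omega[\lambda](V,z,\xi)=(2-k)\,\xi^2+2\int_0^1\!\!\int_0^1(1+t)V^2\,d\omega\,dt.$$

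By Theorem 6.3, quadratic growth holds if and only if $k<2$.

Along the feasible trajectories $y_t=\min(t-\xi,0)$ with small $\xi>0$, the cost changes by $(1-k/2)\xi^2$, whereas $\int y\,d\mu=-\xi^2/2$. For $1<k<2$, the reference trajectory is therefore a strict bounded strong solution, although it is not a bounded strong minimum of the cost plus the dualized state constraint.
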